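# Reduced Search Directions for Projection Equations on Polyhedra: A Dihedral Angle Criterion and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a box, the projection and contraction method with the extragradient direction is improved by deleting the components of the direction that are blocked by active bounds. We determine how far this device extends, for strongly monotone Lipschitz mappings. On a full-dimensional polyhedron in $R^n$, $n\ge3$, its tangent cone version with a constant relaxation factor converges linearly for all such mappings if and only if no dihedral angle is obtuse. Otherwise, the error can have exact order $k^{-1/2}$. On a certain simplicial cone, every way of reducing the direction by normal vectors needs $\Omega(n)$ iterations to divide the error by three. In contrast, using the tangent reduction only in the stepsize gives a dimension-free linear rate on every closed convex set. The same results hold for conditional gradient directions with the Polyak stepsize.

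**Key Words.** Projection equations, projection and contraction methods, conditional subgradients, nonobtuse polyhedra, lower bounds.

## 1. Introduction

Let $X\subset R^n$ be nonempty, closed, and convex, with projection $\Pi_X$ and normal cone $N_X(x)$. We study the equation

$$x-\Pi_X[x-F(x)]=0, \tag{1}$$

where $F:X\to R^n$ satisfies, for some $0<\mu\le L$ and all $x,y\in X$,

$$[F(x)-F(y)]^T(x-y)\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|. \tag{2}$$

Then (1) has a unique solution $x^*$.

At a point $x\ne x^*$, the projection and contraction (PC) method of Sun (Ref. 1) computes a vector $g$ and a number $\varphi$ with $g^T(x-x^*)\ge\varphi>0$. It then moves to $\Pi_X[x-\gamma\varphi g/\|g\|^2]$, where $0<\gamma<2$. We consider the extragradient direction, form (31) of Ref. 1, for which $g$ is a value of $F$. If $F(x^*)\neq0$, then $\varphi$ tends to zero while $\|g\|$ does not, and the stepsize collapses.

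When $X$ is a box, Ref. 1 replaces $g$ by a shorter vector $g_B$, obtained by deleting the blocked components; see also Refs. 2 and 3. All the experiments of Ref. 1 use this improvement. At the end of its Section 3, that paper notes that it has no corresponding definition for a general polyhedron. It proves no convergence rate. We show that there is a real obstruction to such an extension, and we identify it.

**Definition 1.1.** A *reduction* of $g$ at $x\in X$ is a vector $d\in g+N_X(x)$. Equivalently,

$$d^T(x-z)\ge g^T(x-z),\qquad\text{for all } z\in X. \tag{3}$$

The reduction of least norm is the *tangent reduction* $g_T$. A rule for choosing reductions is *exact on facets* if it chooses $g_T$ whenever $x$ lies in the relative interior of a facet.

Inequality (3) is the property of $g_B$ on which Ref. 1 relies. On a box, $g_T=g_B$. A rule is exact on facets when it treats a single active constraint as Ref. 1 treats a single active bound.

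**Definition 1.2.** Let $X=\{x\mid a_i^Tx\le b_i \text{ for all } i\}$ be a polyhedron with nonempty interior, described irredundantly with $\|a_i\|=1$. Denote its facets by $X_i$. A *ridge* is an intersection $X_i\cap X_j$ of dimension $n-2$. It is *obtuse* if $a_i^Ta_j>0$, that is, if its interior dihedral angle exceeds $\pi/2$. The polyhedron is *nonobtuse* if it has no obtuse ridge.

Under assumption (2), we prove the following.

(a) Let $n\ge3$ and let $\gamma$ be constant. The method with the tangent reduction is R-linearly convergent for all problems on a full-dimensional polyhedron if and only if the polyhedron is nonobtuse. At an obtuse ridge, every rule that is exact on facets has runs with error of exact order $k^{-1/2}$. This is the order guaranteed without any reduction.

(b) No other rule restores the behavior found on boxes. There is a simplicial cone, with a mapping $F(x)=x+c$ and a starting point, on which every sequence of reductions needs more than $(n-1)/8$ iterations to divide the error by three. The reductions may be chosen with full knowledge of the solution.

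(c) If $g_T$ is used in the stepsize while $g$ is kept as the direction, convergence is R-linear on every closed convex set, with a ratio independent of $X$ and $n$. On a box, this is the improved method of Ref. 1. On the problem in (b), it needs $O(\log n)$ iterations.

The same question arises for the stepsize of Polyak (Ref. 4). Directions in $g+N_X(x)$ are the conditional subgradients of Larsson, Patriksson, and Strömberg (Ref. 5), who proved global convergence and considered the tangent reduction; see also d'Antonio and Frangioni (Ref. 6). Thus Definition 1.1 is theirs in substance. Our proofs cover this method too.

Linear rates are known for the Polyak stepsize without constraints (Refs. 4 and 7), and for PC methods with other directions and stepsizes (Ref. 8). Another approach projects onto the intersection of $X$ with a half-space (Refs. 9 and 10). Our lower bounds do not concern those methods, or form (32) of Ref. 1. Pang (Ref. 11) gives lower bounds in a different model, in which only projections onto individual constraint sets are available. We know of no earlier result of type (a) or (b).

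Several ingredients have antecedents. Zigzagging between faces goes back to Wolfe (Ref. 12), and the finite identification property that fails in (a) is studied in Refs. 13 and 14. Nonobtuse polyhedra occur in the work of Coxeter (Ref. 15), and projections onto nonobtuse cones in that of Isac and Németh (Ref. 16). The potential used for (c) is inspired by Radzik's product of value and slope (Ref. 17). The cone in (b) is built from the maximum function of Nemirovsky and Yudin (Ref. 18).

Section 2 contains preliminary estimates. Section 3 states the algorithms and proves (c). Sections 4 and 5 prove (a) and (b). Examples are given in Section 6, and a discussion in Section 7.

## 2. Basic Preliminaries

Assumption (2) is in force throughout. Put

$$c=F(x^*),\qquad D(x)=\|x-x^*\|,\qquad \ell(x)=c^T(x-x^*).$$

Then $\ell\ge0$ on $X$. We omit the argument $x$ when it is clear. For $x\in X\setminus\{x^*\}$, we consider two ways of forming the pair $(g,\varphi)$.

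**Form PC.** Fix $\eta,\alpha\in(0,1)$. For $\beta>0$, let $y=\Pi_X[x-\beta F(x)]$ and $e=x-y$, and consider the test

$$[F(x)-F(y)]^Te\le(1-\eta)\|e\|^2/\beta. \tag{4}$$

If $\beta=1$ passes, accept it. Otherwise, compute $\bar\beta=(1-\eta)\|e\|^2/[F(x)-F(y)]^Te$ at $\beta=1$, and accept the first of $\bar\beta,\alpha\bar\beta,\alpha^2\bar\beta,\dots$ that passes. Set

$$g=F(y),\qquad\varphi=g^Te.$$

This is a restatement of the line search and the direction (31) of Ref. 1. By (2),

$$\beta_0:=\min\{1,\alpha(1-\eta)/L\}\le\beta\le1.$$

If $F$ is the identity plus a constant, then $\beta=1-\eta$.

**Form P.** Assume that $F=\nabla f$, and set $g=F(x)$ and $\varphi=f(x)-f(x^*)$. This gives the Polyak stepsize.

All statements below apply to both forms, with $F$ understood to be a gradient for Form P.

**Lemma 2.1.** There is $A\ge1$, depending only on $\mu,L,\eta,\alpha$, such that

$$\|g-c\|\le AD,\qquad (\ell+D^2)/A\le\varphi\le g^T(x-x^*). \tag{5}$$

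**Proof.** For Form P, use (2), convexity, and $\varphi\ge\ell+\mu D^2/2$.

Consider Form PC. Since $x^*=\Pi_X[x^*-\beta c]$, we have $\|y-x^*\|\le(1+L)D$, and so $\|g-c\|\le L(1+L)D$. Monotonicity gives $g^T(y-x^*)\ge\ell(y)\ge0$, which is the last inequality of (5).

The definition of $y$ implies

$$[e/\beta-F(x)]^T(z-y)\le0,\qquad\text{for all }z\in X.$$

Taking $z=x$ and using (4), we get $\varphi\ge\eta\|e\|^2$. Taking $z=x^*$ and writing $M=L+1/\beta_0$, we get

$$\mu\|y-x^*\|^2\le g^T(y-x^*)\le M\|e\|\,\|y-x^*\|.$$

Hence $D\le(1+M/\mu)\|e\|$ and $g^T(y-x^*)\le M^2\|e\|^2/\mu$. Thus both $D^2$ and $g^T(y-x^*)$ are bounded by constant multiples of $\varphi$. So is $\ell$, because

$$\ell\le\varphi+g^T(y-x^*)+L(1+L)D^2. \qquad\square$$

**Lemma 2.2.** If $X$ is a nonobtuse polyhedron, then

$$\Pi_X[x-tg_T]=\Pi_X[x-tg],\qquad\text{for all }x\in X,\ g\in R^n,\ t\ge0.$$

**Proof.** We first show that $a_i^Tz=b_i$ implies $\Pi_X(z)\in X_i$. Let $p=\Pi_{X_i}(z)$. Within its hyperplane, $X_i$ is described by the constraints $j$ for which $X_i\cap X_j$ is a ridge. Therefore

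$$z-p=\lambda a_i+\sum_j\lambda_ja_j,\qquad \lambda\in R,\quad\lambda_j\ge0,$$

where the sum is over such constraints that are active at $p$. Multiplying by $a_i^T$ gives $\lambda=-\sum_j\lambda_ja_i^Ta_j\ge0$. So $z-p\in N_X(p)$, and $\Pi_X(z)=p\in X_i$.

Now write $g_T=g+\nu$, where $\nu=\sum_{i\in I}\lambda_ia_i$, all $\lambda_i>0$, and the constraints in $I$ are active at $x$. Minimality of $\|g_T\|$ gives $a_i^Tg_T=0$ for $i\in I$. Thus $z=x-tg_T$ satisfies $a_i^Tz=b_i$ for $i\in I$. By the first part, these constraints are all active at $p=\Pi_X(z)$. Consequently,

$$x-tg-p=(z-p)+t\nu\in N_X(p). \qquad\square$$

## 3. Algorithms and Convergence

Fix $x^0\in X$ and $0<\Delta_1\le\Delta_2<2$. At $x^k\ne x^*$, form $(g^k,\varphi_k)$ as in Section 2 and take $\gamma_k\in[\Delta_1,\Delta_2]$. A sequence that reaches $x^*$ is continued as a constant sequence.

**Method R (Reduced Direction).** Choose a reduction $d^k$ of $g^k$ at $x^k$, and set

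$$t_k=\gamma_k\varphi_k/\|d^k\|^2,\qquad x^{k+1}=\Pi_X[x^k-t_kd^k]. \tag{6}$$

**Method S (Reduction in the Stepsize Only).** Set

$$t_k=\gamma_k\varphi_k/\|g^k_T\|^2,\qquad x^{k+1}=\Pi_X[x^k-t_kg^k]. \tag{7}$$

By (3) and (5), every reduction satisfies $d^T(x-x^*)\ge\varphi>0$, so both methods are well defined. On a box, with Form PC and $d^k=g_T^k$, both coincide with iteration (30) of Ref. 1.

Write $D_k=D(x^k)$ and $\omega=\Delta_1(2-\Delta_2)$. In one-step estimates, we drop $k$ and mark the next iterate by a plus sign.

**Lemma 3.1.** Both methods satisfy

$$D_{k+1}^2\le D_k^2-(2-\gamma_k)t_k\varphi_k. \tag{8}$$

If $\|d^k\|\le\|g^k\|$ for all $k$ in Method R, then

$$D_k\le A(\|c\|+AD_0)/\sqrt{\omega k},\qquad k\ge1. \tag{9}$$

**Proof.** For Method R, nonexpansiveness gives $D_+^2\le D^2-2t\varphi+t^2\|d\|^2$, which is (8).

For Method S, put $R=\|g_T\|$ and $\delta=\|x-x_+\|$. The projection inequality and (3) give

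$$\delta^2/t\le g^T(x-x_+)\le R\delta. \tag{10}$$

Applying the projection inequality at $x^*$, we obtain

$$\begin{aligned}D_+^2&\le D^2-\delta^2-2tg^T(x_+-x^*)\\&\le D^2-\delta^2-2t\varphi+2tR\delta\\&\le D^2-2t\varphi+t^2R^2,\end{aligned}$$

which is again (8).

If $\|d\|\le\|g\|$, then (5) and (8) give

$$D_+^2\le D^2-\omega D^4/[A(\|c\|+AD_0)]^2.$$

Taking reciprocals and summing proves (9). □

**Theorem 3.1.** There is $\rho\in(0,1)$, depending only on $\mu,L,\eta,\alpha,\Delta_1,\Delta_2$, such that Method S satisfies, on every closed convex set $X$,

$$\|x^k-x^*\|\le\rho^k\left(\|x^0-x^*\|+\|F(x^*)\|\right). \tag{11}$$

On a nonobtuse polyhedron, (11) also holds for Method R with the tangent reduction.

**Proof.** The second assertion follows from the first and Lemma 2.2. For the first, define

$$r(x)=\operatorname{dist}(-c,N_X(x)),\qquad U=\ell+D^2,\qquad V=r+D.$$

We show that each step contracts either $UV$ or $D$.

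Keep the notation of (10), and put

$$\tau=\delta/(tR)\in[0,1],\qquad \chi=\varphi/(RD)\in(0,1].$$

Since $R=\operatorname{dist}(-g,N_X(x))$, we have $R\le r+AD\le AV$. Together with $D^2\le A\varphi$, this gives

$$D\le A\chi R\le A^2\chi V.$$

The vector $(x-x_+)/t-g$ belongs to $N_X(x_+)$. Hence $r_+\le\tau R+AD\le\tau r+2AD$, and

$$V_+\le\tau V+3AD\le(\tau+3A^3\chi)V. \tag{12}$$

Next, (5) and (10) give $\ell_+\le\ell-\delta^2/t+AD\delta$. Here $\delta^2/t=\tau^2\gamma\varphi$ and $\delta\le tR\le2\chi D$. With $\zeta=\min\{1,\Delta_1/A\}$, it follows that

$$U_+\le(1-\zeta\tau^2+2A\chi)U. \tag{13}$$

Let $C=3A^3$ and $q=\max_{0\le\tau\le1}\tau(1-\zeta\tau^2)<1$. From (8), (12), and (13),

$$U_+V_+\le(q+3C^2\chi)UV,\qquad D_+^2\le(1-\omega\chi^2)D^2.$$

Put $\chi_0=(1-q)/(6C^2)$, and choose a positive integer $p$ with

$$(1+3C^2)(1-\omega\chi_0^2)^p\le1/2.$$

Considering separately $\chi\le\chi_0$ and $\chi>\chi_0$, we see that $\Psi=UVD^{2p}$ satisfies

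$$\Psi_+\le\tfrac12(1+q)\Psi.$$

Finally, $0\le\ell\le\|c\|D$ and $0\le r\le\|c\|$ imply

$$D^{2p+3}\le\Psi\le(D+\|c\|)^{2p+3}.$$

So (11) holds with $\rho=[(1+q)/2]^{1/(2p+3)}$. □

## 4. Obtuse Ridges

A step along a facet may overshoot a ridge. If the ridge is obtuse, the projection puts the iterate on the neighboring facet instead of on the ridge. The next theorem shows that this can go on forever.

Let $X$ be a full-dimensional polyhedron in $R^n$, $n\ge3$. Suppose that $x^*$ lies in the relative interior of a ridge $X_1\cap X_2$, and that

$$\sigma:=a_1^Ta_2>0,\qquad -c=\lambda_1a_1+\lambda_2a_2,\quad\lambda_1,\lambda_2>0. \tag{14}$$

Translate so that $x^*=0$. Let $W=\{a_1,a_2\}^\perp$ and, for $\{i,j\}=\{1,2\}$, let

$$u_i=(\sigma a_i-a_j)/\sqrt{1-\sigma^2}.$$

The unit vector $u_i$ points from the ridge into $X_i$, and $u_1^Tu_2=-\sigma$. Define

$$\Omega=\{w+su_i\mid w\in W,\ i\in\{1,2\},\ 0<s\le\kappa\|w\|,\ \|w+su_i\|\le\epsilon\}.$$

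For small $\epsilon$, this is a subset of the relative interiors of the two facets. It has positive $(n-1)$-dimensional measure, since $W\ne\{0\}$.

**Theorem 4.1.** Under the above assumptions, there are $\kappa,\epsilon>0$ such that Method R, with any rule that is exact on facets, satisfies

$$0<\liminf_{k\to\infty}\sqrt k\,\|x^k-x^*\|\le\limsup_{k\to\infty}\sqrt k\,\|x^k-x^*\|<\infty \tag{15}$$

in each of the following cases:

(i) for every $x^0\in\Omega$, if $\Delta_1\ge1$;

(ii) for almost every $x^0\in\Omega$, if $\gamma_k\equiv\gamma\in(0,1)$ and $F(x)=x-x^*+c$.

**Proof.** The polyhedron $X$ is contained in the wedge $K=W+\operatorname{cone}\{u_1,u_2\}$ and coincides with it near $0$. Thus $\Pi_X(z)=\Pi_K(z)$ whenever $\Pi_K(z)$ is small. By (14),

$$c\perp W,\qquad c_i:=c^Tu_i>0,\qquad c^Ta_i<0.$$

We first choose $\kappa\le1$ and then take $\epsilon$ sufficiently small. The letter $C$ denotes constants independent of $x$ and $\epsilon$. A subscript $W$ denotes orthogonal projection onto $W$.

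Let $x=w+su_i\in\Omega$ and $h=g^Tu_i$. By (5), $|h-c_i|\le AD$ and $\|g_W\|\le AD$. For small $\epsilon$, we have $h\ge c_i/2$ and $g^Ta_i<0$. Hence

$$d=g_T=g_W+hu_i.$$

*Step 1. An estimate of $\varphi$.* We claim that there is a constant $m_0>0$ with

$$\varphi=sh+\psi,\qquad m_0D^2\le\psi\le AD^2. \tag{16}$$

The upper bound follows from $\varphi\le g^Tx=sh+g_W^Tw$. For the lower bound, note that $\ell=sc_i$, so that

$$\psi\ge\varphi-\ell-AsD.$$

For Form P, we have $\varphi-\ell\ge\mu D^2/2$.

For Form PC, the component of $x-\beta F(x)$ in $W^\perp$ is within $(1+L)D$ of $-\beta c$. By (14) and $\beta\ge\beta_0$, it lies in $\operatorname{cone}\{a_1,a_2\}$ for small $\epsilon$. Therefore

$$y=w-\beta F(x)_W,\qquad e=su_i+\beta F(x)_W,\qquad c^Te=\ell.$$

Using (4), we get

$$\begin{aligned}\varphi-\ell&\ge[F(x)-c]^Te-(1-\eta)\|e\|^2/\beta\\&\ge\eta\beta_0\|F(x)_W\|^2-LsD-s^2/\beta_0.\end{aligned}$$

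Also, $\mu D^2\le[F(x)-c]^Tx\le\|F(x)_W\|D+LsD$, so $\|F(x)_W\|\ge\mu D-Ls$.

Since $s\le\kappa D$, a sufficiently small $\kappa$ gives (16) for both forms.

*Step 2. One iteration.* By (16),

$$t=\frac{\gamma(sh+\psi)}{h^2+\|g_W\|^2}\le C(s+D^2).$$

We have $x-td=w_++\tilde su_i$, where $w_+=w-tg_W$ and

$$\tilde s=s-th=\frac{(1-\gamma)h^2s+\|g_W\|^2s-\gamma h\psi}{h^2+\|g_W\|^2}. \tag{17}$$

The projection of $-u_i$ onto $\operatorname{cone}\{u_1,u_2\}$ is $\sigma u_j$. Indeed, $-u_i-\sigma u_j$ is orthogonal to $u_j$ and has inner product $\sigma^2-1<0$ with $u_i$. Thus

$$x_+=\begin{cases}w_++\tilde su_i,&\text{if }\tilde s\ge0,\\ w_++\sigma|\tilde s|u_j,&\text{if }\tilde s<0.\end{cases} \tag{18}$$

Let $s_+$ be the coefficient of $u_i$ or $u_j$ in (18), and let $q=\max\{|1-\Delta_1|,|1-\Delta_2|\}<1$. Since $D\le2\|w\|$, we obtain

$$s_+\le qs+C\|w\|^2,\qquad \|w_+\|\ge[1-C(s+\|w\|^2)]\,\|w\|. \tag{19}$$

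For small $\epsilon$, it follows that

$$s_+/\|w_+\|\le(q\kappa+C\epsilon)/(1-C\epsilon)\le\kappa.$$

Moreover, $D_+\le D$ by (8). So $x_+\in\Omega$ unless $\tilde s=0$.

*Step 3. The ridge is never reached.* In case (i), the numerator in (17) is at most $(A^2s-hm_0)D^2$. This is negative for small $\epsilon$, so the sequence stays in $\Omega$.

In case (ii), the pair $(g,\varphi)$ is given on $\Omega$ by

$$g=c+\eta w,\qquad\varphi=c_is+\eta(1-\eta)\|w\|^2$$

for Form PC, and by

$$g=c+w+su_i,\qquad\varphi=c_is+(s^2+\|w\|^2)/2$$

for Form P. For each $i$, the map $(w,s)\mapsto(w_+,\tilde s)$ therefore extends smoothly to a neighborhood of the origin of $W\times R$. Its derivative at the origin is $(w,s)\mapsto(w,(1-\gamma)s)$, so it is a diffeomorphism near the origin.

Hence, for small $\epsilon$, the set $\{\tilde s=0\}$ has measure zero. By (18), preimages of null sets under one iteration are null. The starting points for which $\tilde s=0$ occurs at some iteration thus form a countable union of null sets. All other sequences stay in $\Omega$.

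*Step 4. The rate.* Consider a sequence that stays in $\Omega$, and put $\xi_k=s_k/\|w^k\|^2$. By (19),

$$\xi_{k+1}\le(q\xi_k+C)/(1-C\epsilon)^2.$$

For small $\epsilon$, the coefficient of $\xi_k$ is less than one, so $\{\xi_k\}$ is bounded. Using (19) again,

$$\|w^{k+1}\|\ge(1-\theta_k)\|w^k\|,\qquad0\le\theta_k\le\min\{1/2,\ C'\|w^k\|^2\},$$

with $C'$ independent of $k$. Since $(1-\theta)^{-2}\le1+6\theta$ on $[0,1/2]$,

$$\|w^{k+1}\|^{-2}\le\|w^k\|^{-2}+6C'.$$

This proves the lower bound in (15). The upper bound is (9). □

**Theorem 4.2.** Let $X\subset R^n$, $n\ge3$, be a full-dimensional polyhedron. Consider Method R with the tangent reduction and $\gamma_k\equiv\gamma\in(0,2)$. The following statements are equivalent:

(i) $X$ is nonobtuse;

(ii) the method converges R-linearly for every $F$ satisfying (2) and every $x^0\in X$;

(iii) $\|x^k-x^*\|=o(k^{-1/2})$ for every mapping $F(x)=x-z$, $z\in R^n$, and every $x^0\in X$.

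**Proof.** Theorem 3.1 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that $X_1\cap X_2$ is an obtuse ridge. Choose $x^*$ in its relative interior, and let $F(x)=x-x^*-a_1-a_2$. Then $x^*$ solves (1), and (14) holds. Theorem 4.1(i) if $\gamma\ge1$, or Theorem 4.1(ii) if $\gamma<1$, shows that (iii) fails. □

**Remark 4.1.** For $\gamma\ge1$, the slow convergence does not depend on a special mapping. Theorem 4.1(i) applies to every $F$ satisfying (2) whose solution lies in the relative interior of an obtuse ridge with strict complementarity.

## 5. Arbitrary Reductions

One may try to escape Theorem 4.1 by reducing $g$ only partly, by using past iterates, or by choosing $\gamma_k$ so as to land on the ridge. The next bound covers all such choices.

**Theorem 5.1.** Let $n=m+1\ge9$ and $B=2/(2-\Delta_2)$. There are a simplicial cone $X\subset R^n$, a mapping $F(x)=x+c$ with solution $x^*=0$, and a point $x^0\in X$, satisfying

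$$\|c\|\le\frac{68B^2}{1-\eta}\,m^{3/2}\|x^0\|, \tag{20}$$

such that every run of Method R from $x^0$ has

$$\|x^k-x^*\|>\tfrac13\|x^0-x^*\|,\qquad\text{for all }k\le m/8. \tag{21}$$

This holds for all choices of $d^k\in g^k+N_X(x^k)$ and $\gamma_k\in[\Delta_1,\Delta_2]$. For Form P, one may put $\eta=1/2$ in (20).

**Proof.** Write $x=(v,s)\in R\times R^m$. Set

$$\theta=\frac1{16Bm},\qquad G=\frac{17Bm^2}{(1-\eta)\theta},\qquad c=(G,0),$$

$$X=\{(v,s)\mid v\ge0,\ \theta s_i\le v,\ i=1,\dots,m\}.$$

The normal vectors at a point of $X$ are the vectors

$$\Big(-\lambda_0-\sum_{i=1}^m\lambda_i,\ \theta\lambda_1,\dots,\theta\lambda_m\Big), \tag{22}$$

with nonnegative multipliers that vanish for inactive constraints. In particular, $-c\in N_X(0)$, so $x^*=0$.

Start from $s_i^0=5m-i$ and $v^0=\theta s_1^0<1$. Then

$$4m^{3/2}\le D_0\le5m^{3/2},$$

and (20) follows. By (8) and $\|t_kd^k\|^2=\gamma_kt_k\varphi_k$, every run satisfies

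$$D_k\le D_0,\qquad\sum_kt_k\varphi_k\le\tfrac12BD_0^2,\qquad\sum_k\|t_kd^k\|^2\le BD_0^2. \tag{23}$$

*Step 1. The pair $(g,\varphi)$.* Let $g_i$ be the component of $g$ corresponding to $s_i$. We claim that, at every iterate,

$$\varphi\ge Gv,\qquad g_i=\xi s_i\quad\text{whenever }s_i>0, \tag{24}$$

where $\xi=1$ for Form P and $\xi=0$ for Form PC. For Form P, this is immediate.

For Form PC, we have $y=\Pi_X[\eta x-(1-\eta)c]$. Let $s^+=\max\{s,0\}$ and $s^-=\min\{s,0\}$ componentwise. The difference between $\eta x-(1-\eta)c$ and the feasible point $(0,\eta s^-)$ has the form (22), with

$$\lambda_i=\eta s_i^+/\theta,\qquad\lambda_0=(1-\eta)G-\eta v-\sum_{i=1}^m\lambda_i.$$

These multipliers vanish for the constraints inactive at $(0,\eta s^-)$. Moreover, $\lambda_0\ge0$, because

$$\eta v+\sum_{i=1}^m\lambda_i\le\sqrt{m+1}\,D_0/\theta\le8m^2/\theta\le(1-\eta)G.$$

Hence $y=(0,\eta s^-)$ and $g=c+y$. So $\varphi=Gv+\eta(1-\eta)\|s^-\|^2$, which proves (24).

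*Step 2. Few coordinates are affected by the constraints.* Put $\pi_k=\prod_{l<k}(1-\xi t_l)$. We show by induction that, for $k\le m/8$, there are integers $j_k\ge0$ with

$$\pi_k\ge\tfrac34,\qquad s_i^k=\pi_k(5m-i)\ \text{ for }i>j_k,\qquad j_k\le2k+2\theta\sum_{l<k}\|t_ld^l\|. \tag{25}$$

By (23) and the Cauchy–Schwarz inequality, the last condition implies

$$j_k\le m/4+2\theta\sqrt{Bm/8}\cdot5m^{3/2}\le m/2. \tag{26}$$

For $k=0$, take $j_0=0$. Suppose that (25) holds up to $k$, and that $k+1\le m/8$. For $l\le k$, feasibility gives $v^l\ge\theta s_m^l\ge3\theta m$. Therefore, by (23) and (24),

$$\sum_{l\le k}t_l\le\frac{25Bm^3}{6G\theta m}<\frac14.$$

Thus $\pi_{k+1}\ge3/4$.

For $i\ge j_k+2$, we have $\theta s_i^k<\theta s^k_{j_k+1}\le v^k$, so constraint $i$ is inactive at $x^k$. By (22), no reduction can change the component $g_i^k$. Hence $z=x^k-t_kd^k$ satisfies

$$z_i=\pi_{k+1}(5m-i),\qquad i\ge j_k+2. \tag{27}$$

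It remains to count the components changed by the projection. The vector $z-x^{k+1}$ has the form (22) at $x^{k+1}$, and its norm is at most $\|t_kd^k\|$. It follows that

$$s_i^{k+1}=\min\{z_i,\ v^{k+1}/\theta\},\qquad\sum_{i=1}^m(z_i-s_i^{k+1})=\theta\sum_{i=1}^m\lambda_i\le\theta\|t_kd^k\|.$$

Suppose that exactly $p$ of the components (27) are strictly lowered. They are the first $p$ of these components, and they are all lowered to the same value. Consecutive components in (27) differ by more than $1/2$, so all but the last of the $p$ are lowered by at least $1/2$. Therefore

$$p\le1+2\theta\|t_kd^k\|.$$

Taking $j_{k+1}=j_k+1+p$ completes the induction.

*Step 3. Conclusion.* By (25) and (26), at least $m/2$ components of $s^k$ are at least $3m$. Thus $D_k\ge3m\sqrt{m/2}>D_0/3$. □

By (11) and (20), Method S divides the error of this problem by three in $O(\log n)$ iterations. The separation can also be stated in terms of the accuracy.

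**Corollary 5.1.** Fix $\eta,\alpha,\Delta_1,\Delta_2$. Consider problems in all dimensions, with $X$ polyhedral, $F$ equal to the identity plus a constant, $\|F(x^*)\|\le1$, and $\|x^0-x^*\|\le1$. To reach $\|x^k-x^*\|\le\varepsilon$, Method R needs $\Omega(\varepsilon^{-2/3})$ iterations in the worst case, whatever the rule for $d^k$ and $\gamma_k$. Method S needs $O(\log(1/\varepsilon))$ iterations.

**Proof.** In the construction above, divide $c$ and $x^0$ by $G$. Since $X$ is a cone, the possible runs are scaled by the same factor. Now $\|c\|=1$ and $c_0m^{-3/2}\le D_0\le1$, where $c_0=(1-\eta)/(68B^2)$. For small $\varepsilon$, take $m=\lfloor(c_0/(3\varepsilon))^{2/3}\rfloor$ and apply (21). The assertion on Method S is (11). □

## 6. Examples

**Example 6.1.** Full-dimensional boxes, the simplex $\{x\ge0\mid\sum_ix_i\le1\}$, and the cone $\{x\mid x_1\le\dots\le x_n\}$ have facet normals with pairwise nonpositive inner products. So do their Cartesian products. On all these sets, the tangent reduction gives the rate (11). In particular, the improved method called NPC1 in Ref. 1 is R-linearly convergent under (2), with a ratio independent of $n$.

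**Example 6.2.** One additional constraint can destroy this property. Let

$$X=\Big\{x\in[0,1]^n\ \Big|\ \sum_ix_i\le b\Big\},\qquad1<b<n,\quad n\ge3.$$

The facets $x_1=1$ and $\sum_ix_i=b$ meet in a ridge with $\sigma=1/\sqrt n$. For instance, take $n=3$, $b=2$, and

$$F(x)=x-(3,\,3/2,\,3/2)^T.$$

Then $x^*=(1,1/2,1/2)^T$ and $-F(x^*)=(1,0,0)^T+(1,1,1)^T$, so (14) holds. With the parameters $\eta=\alpha=0.5$ and $\gamma=1.95$ of Ref. 1, every run from $\Omega$ with the tangent reduction alternates between the two facets. Its error has exact order $k^{-1/2}$.

**Example 6.3.** Adjacent facets of the $l_1$-ball have $\sigma=(n-2)/n$. For $n\ge3$, all its ridges are obtuse, and Theorem 4.1 applies at each of them.

## 7. Discussion

On a box, deleting the blocked components can be read as a change of direction or as a change of stepsize. By Lemma 2.2, the two readings agree on all nonobtuse polyhedra. Theorem 4.2 shows that, among full-dimensional polyhedra with $n\ge3$, the first reading gives linear convergence only on this class. The class is small: by Coxeter's theorem (Ref. 15), its bounded members are orthogonal products of simplices. The second reading gives linear convergence on all closed convex sets. Both require $g_T$, which in general costs one projection onto a cone.

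For rules that are exact on facets, the order $k^{-1/2}$ in Theorem 4.1 is sharp. For completely arbitrary rules, Corollary 5.1 excludes a uniform linear rate, but we have not determined the best exponent. By that corollary and (9), the worst-case iteration count of the best rule lies between $\Omega(\varepsilon^{-2/3})$ and $O(\varepsilon^{-2})$.
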